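\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\head}[1]{\vspace{0.4cm}{\bf #1}\ }

\begin{document}

\title{Logistic Fluctuations of Iterated Non-Extreme Order Statistics with Absolutely Continuous Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logistic distribution is reproduced when an order statistic is shifted by a suitable combination of exponential variables. We iterate such an operation on a tree, using any non-extreme order statistic and any shift that has a density. No moments are assumed. For i.i.d.\ initial values, the centered result of $t$ iterations converges almost surely to a function of the shifts. The error, multiplied by a constant times $t$, converges in law to the difference of two independent standard logistic variables, whatever the shift. For stationary initial values, the errors of several runs with the same shifts have a universal joint limit. It is given by differences of independent logistic variables for two runs, but not for three. The results extend to minimax trees with i.i.d.\ absolutely continuous edge weights. For non-extreme ranks, they also remove all regularity assumptions from a known characterization of the logistic distribution.
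\end{abstract}

\section{Discussion of Main Results}

Write $F_L(x)=1/(1+e^{-x})$ for the standard logistic distribution function (c.d.f.), and $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics of independent copies $X_1,\dots,X_n$ of $X$. If $X$ is standard logistic, then
\begin{equation}\label{ident}
X\eqd X_{k,n}+\sum_{j=1}^{n-k}\frac{E'_j}{j}-\sum_{j=1}^{k-1}\frac{E''_j}{j},
\end{equation}
where the $E'_j,E''_j$ are standard exponential, independent of each other and of the sample. George and Mudholkar \cite{GM} obtained a converse for the median of three observations, and Lin and Hu \cite{LH} for the minimum. Ahsanullah, Yanev and Onica \cite{AYO} proved the converse for $1\le k\le n-1$, assuming that the c.d.f.\ of $e^X$ is analytic and strictly increasing on $[0,\infty)$, with derivatives strictly monotone near zero. For the minimum, Hu and Lin \cite{HL} replaced these assumptions by a tail condition.

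Behind the normal identity $X\eqd(X_1+X_2)/\sqrt2$ stands the central limit theorem. We ask which limit theorem stands behind (\ref{ident}). The logistic law may seem tied to the exponential shifts, since other shifts lead to other solutions. We show that for $1<k<n$ it reappears for every shift with a density, in the fluctuations of the iterated operation.

The following assumptions are in force throughout.

(A) $\Phi:\R^n\to\R$ is built from the coordinates by taking minima and maxima, depends on all of them, and satisfies $x_{2,n}\le\Phi(x)\le x_{n-1,n}$.

(B) $Z=(Z_1,\dots,Z_n)$ is a random vector, each coordinate of which has a density. The dependence between the coordinates is arbitrary.

\noindent The main example is $\Phi(x)=x_{k,n}$ with $1<k<n$ and $Z_1=\dots=Z_n$.

Attach an independent copy $Z^v$ of $Z$ to each vertex $v$ of the infinite rooted $n$-ary tree. Give the vertices of generation $t$ i.i.d.\ initial values with c.d.f.\ $G$, independent of the shifts, and compute towards the root by
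\begin{equation}\label{tree}
Y_v=\Phi(Y_{v1}+Z^v_1,\dots,Y_{vn}+Z^v_n).
\end{equation}
Denote the value at the root by $V_t$. Our first theorem identifies the distribution characterized by a given shift.

\head{Theorem 1}{\it Assume (A) and (B).

(i) There is exactly one real $c$ for which the equation
\begin{equation}\label{rde}
X+c\eqd\Phi(X_1+Z_1,\dots,X_n+Z_n),
\end{equation}
with $Z$ independent of the sample, has a solution. The c.d.f.\ $F$ of the solution is unique up to translation and has a positive continuous density.

(ii) Fix such an $F$. There is $\lambda<1$ such that for every c.d.f.\ $G$ and some real $\mu(G)$,
\[
\sup_x\big|P(V_t-ct-\mu(G)\le x)-F(x)\big|=O(\lambda^t).
\]}

The next two theorems are the main results. In them $L_0,L_1,\dots$ are standard logistic variables, independent of each other and of everything else.

\head{Theorem 2}{\it Assume (A) and (B). There are a constant $\gamma>0$ and a function $V$ of the shifts $(Z^v)$, with c.d.f.\ $F$, such that for every c.d.f.\ $G$
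\[
V_t-ct-\mu(G)\to V\quad\mbox{almost surely,}
\]
and
\[
\Big(V,\ \gamma t\,\big(V_t-ct-\mu(G)-V\big)\Big)\tod\big(V,\ L_1-L_0\big).
\]}

Thus the distributions converge geometrically, while the variables converge at rate $1/t$. The rule and the shift enter the limiting error only through $\gamma$, which is given in (\ref{gamma}).

Now take $G=F$, and let $V^1_t,\dots,V^r_t$ be computed from the same shifts and from $r$ independent sets of initial values. After subtracting $ct$, they form a sample from the conditional law of $V$ given the shifts of the first $t$ generations.

\head{Theorem 3}{\it Assume (A), (B) and $G=F$. For every $r\ge1$,
\[
\Big(V,\ \big(\gamma t\,(V^j_t-ct-V)\big)_{1\le j\le r}\Big)\tod\big(V,\ (\Delta_j)_{1\le j\le r}\big),
\]
where $(\Delta_j)$ is independent of $V$ and its law depends on neither $\Phi$ nor $Z$. Moreover,
\[
(\Delta_1,\Delta_2)\eqd(L_1-L_0,\ L_2-L_0).
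\]
The corresponding identity for $r=3$ is false, because
\[
E\max(0,\Delta_1,\Delta_2,\Delta_3)=\frac{1+\sqrt7}{2}\ne\frac{11}{6}=E\max_{0\le j\le3}(L_j-L_0).
\]}

For exponential shifts the constants are explicit.

\head{Corollary 1}{\it Let $1<k<n$. An arbitrary c.d.f.\ satisfies (\ref{ident}) if and only if it is a translate of $F_L$. For $\Phi(x)=x_{k,n}$ and the common shift in (\ref{ident}), Theorems 1--3 hold with
\[
F=F_L,\qquad c=0,\qquad\lambda=\frac{2}{n+1},\qquad\gamma=\frac{(k-1)(n-k)}{n-1}.
\]}

\head{Corollary 2}{\it Put i.i.d.\ weights with a density on the edges of the $b$-ary tree, $b\ge2$. Starting at the root, two players move down alternately, $t$ times each. One maximizes and the other minimizes the total weight of the path. Then the value $V_t$ of this game satisfies the conclusions of Theorems 1(ii) and 2.}

\vspace{0.3cm}
Indeed, if the maximizer starts, take $n=b^2$, $\Phi(x)=\max_i\min_jx_{ij}$ and initial values zero, and let $Z_{ij}$ be the sum of the two weights leading to the grandchild $ij$. The other case is symmetric.

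\head{Remark} For a common shift, Theorem 1 concerns a travelling front of a bistable map coupled by convolution. Such fronts were studied by Lui \cite{Lui} and by Coutinho and Fernandez \cite{CF}, and our proof of convergence adapts the comparison method of Fife and McLeod \cite{FM} and Chen \cite{Ch}. The property that $V$ is a function of the shifts is called endogeny by Aldous and Bandyopadhyay \cite{AB}, from whom we take the device of running several copies with the same shifts. Bandyopadhyay \cite{Ba} proved endogeny for a different equation with a logistic solution, which arises in the assignment problem.

For the game in Corollary 2, Devroye and Kamoun \cite{DK} proved convergence of $V_t/t$ when the weights are bounded, and Sire \cite{Si} found a travelling wave form in a discrete version. Angel, Ray and Spinka \cite{ARS} treat weights $\pm1$, which we do not cover, and obtain distributional and almost sure convergence under lower bounds on $b$. Minimax trees without shifts are studied by Ali Khan, Devroye and Neininger \cite{ADN} and by Martin and Stasi\'nski \cite{MS}. We know of no earlier form of the limit laws in Theorems 2 and 3.

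\vspace{0.3cm}
Section 2 constructs a solution of (\ref{rde}) and studies the linearized equation. Theorem 1 is proved in Section 3. Section 4 derives a recursion for several copies, which is analyzed for $r=1$ in Section 5 and for $r\ge2$ in Section 6. Section 7 returns to exponential shifts.

\section{Preliminaries}

We write $\|\cdot\|$ for the supremum norm, $C_0$ for the continuous functions vanishing at $\pm\infty$, and $C$ for constants that may change from line to line. For a function $u$, the vector $(u(x-Z_i))_{i\le n}$ is denoted by $u(x-Z)$. Replacing $\Phi(y)$, $Z$, $X$ by $-\Phi(-y)$, $-Z$, $-X$ preserves (A) and (B). We call this {\it reflection}.

There is an increasing function $B:\{0,1\}^n\to\{0,1\}$ with
\[
\one\{\Phi(y)\le x\}=B(\one\{y_1\le x\},\dots,\one\{y_n\le x\}).
\]
By (A), $B=0$ if at most one input is 1, and $B=1$ if at most one input is 0. Let $h(p_1,\dots,p_n)$ be the mean of $B$ for independent Bernoulli$(p_i)$ inputs. This polynomial is affine in each variable. Its derivative $\partial_ih$ is the probability that input $i$ is {\it pivotal}, meaning that changing it changes $B$. Hence
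\begin{equation}\label{h}
0<\partial_ih\le1\ \mbox{ on }(0,1)^n,\qquad\nabla h(0,\dots,0)=\nabla h(1,\dots,1)=0.
\end{equation}
The function $g(p)=h(p,\dots,p)$ satisfies the inequality of Moore and Shannon \cite{MoS},
\begin{equation}\label{ms}
g(p)(1-g(p))<p(1-p)g'(p),\qquad0<p<1.
\end{equation}
This is the Efron--Stein bound for the variance of $B$. It is strict because $B$ is not a sum of functions of single inputs.

The c.d.f.\ of $V_t$ is $T^tG$, where
\[
TG(x)=E\,h(G(x-Z)).
\]
On Borel functions with values in $[0,1]$, the operator $T$ preserves order, commutes with translations and is Lipschitz in $\|\cdot\|$. On c.d.f.'s it is weakly continuous. Since $\Phi$ returns one of its arguments, (B) shows that the c.d.f.'s $TG$ are absolutely continuous and share a modulus of continuity.

\head{Lemma 1}{\it There are a c.d.f.\ $F$ and a real $c$ with $TF=F(\cdot-c)$.}

{\bf Proof.} Choose $\eta\in(0,1/4)$ such that $g(p)\le p/4$ and $g(1-p)\ge1-p/4$ for $p\le\eta$. Put $b(p)=(p(1-p)-\delta)_+$, where $0<\delta<\eta(1-\eta)$. For small $\delta$,
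\begin{equation}\label{gain}
g'(p)b(p)>b(g(p))\quad\mbox{whenever}\quad g(p)(1-g(p))\ge\delta.
\end{equation}
Where $g'\le1$ this follows directly from (\ref{ms}). The set $\{g'\ge1\}$ is compact in $(0,1)$, so there it follows from (\ref{ms}) once $\delta$ is small.

Let $\varphi(p)=p+\varepsilon b(p)$. We claim that for some $\varepsilon\in(0,1)$ and $K>0$, the operator $T$ preserves the class of c.d.f.'s satisfying
\begin{equation}\label{steep}
G(x+2K)\ge\varphi(G(x))\quad\mbox{for all }x.
\end{equation}
Otherwise, along a sequence with $\varepsilon\to0$ and $K\to\infty$, there are $G$ satisfying (\ref{steep}) and points $x$ such that
\[
TG(x+2K)-u<\varepsilon b(u),\qquad u=TG(x).
\]
In particular $u(1-u)>\delta$. Put $p=G(x+K)$ and pass to a subsequence with $p\to p_*$. On the event $\max_i|Z_i|\le K$, whose probability tends to one,
\[
h(G(x-Z))\le g(p)\le h(G(x+2K-Z)).
\]
Therefore $g(p)-h(G(x-Z))\to0$ in probability. So $u\to g(p_*)$, and (\ref{gain}) applies at $p_*$. On the same event,
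\[
g(p)-h(G(x-Z))\ge\big(p-G(x-Z_i)\big)\,\partial_ih(p,\dots,p)\ge0,
\]
so $G(x-Z_i)\to p_*$ in probability for each $i$. Now (\ref{steep}) gives
\[
b(u)>\varepsilon^{-1}E\big[h(\varphi(G(x-Z)))-h(G(x-Z))\big]\to g'(p_*)b(p_*),
\]
contrary to (\ref{gain}). This proves the claim.

For the left-continuous quantile function, (\ref{steep}) reads $G^{-1}(\varphi(p))\le G^{-1}(p)+2K$. It implies $G^{-1}(1-\eta)-G^{-1}(\eta)\le M_0$ for a constant $M_0$. Let $\nu(G)$ be the average of $G^{-1}$ over $(\eta,1-\eta)$. Put $\eta_j=2^{-j}\eta$, choose $K_j$ with $P(\max_i|Z_i|>K_j)\le\eta_j/4$, and set $M_{j+1}=M_j+K_j+M_0+K_0$. Consider the quantile functions that satisfy (\ref{steep}), $\nu(G)=0$, and
\[
|G^{-1}|\le M_j\ \mbox{ on }(\eta_j,1-\eta_j),\qquad j\ge0.
\]
They form a nonempty convex set, which is compact in $L^1_{\rm loc}(0,1)$ by Helly's theorem. For such $G$, the bounds
\[
g(G(x-K_j))-\eta_j/4\le TG(x)\le g(G(x+K_j))+\eta_j/4
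\]
give $|(TG)^{-1}|\le M_j+K_j$ on $(\eta_{j+1},1-\eta_{j+1})$. In particular $|\nu(TG)|\le M_0+K_0$. Thus the continuous map $G^{-1}\mapsto(TG)^{-1}-\nu(TG)$ preserves the set, and the Schauder--Tychonoff theorem supplies a fixed point. \hfill$\Box$

\vspace{0.3cm}
From now on we replace each $Z_i$ by $Z_i-c$, so that $TF=F$. Let $\rho_i$ be the density of $Z_i$ and $\rho=\sum_i\rho_i$. The derivative of $T$ at $F$ is the positive operator
\[
Au(x)=\sum_{i=1}^nE\big[\partial_ih(F(x-Z))\,u(x-Z_i)\big],
\]
which we consider on bounded Borel functions.

\head{Lemma 2}{\it (i) $A$ maps bounded sets to relatively compact subsets of $C_0$.

(ii) On any bounded interval, some convolution power $\rho^{*m}$ is positive.

(iii) $F$ has a strictly positive density $f\in C_0$, and $Af=f$.

(iv) There are $\lambda_0<1$ and a finite measure $\pi$, equivalent to Lebesgue measure, such that $\pi(f)=1$ and, for bounded $u$,
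\begin{equation}\label{gap}
\pi(Au)=\pi(u),\qquad\|A^tu-\pi(u)f\|\le C\lambda_0^t\|u\|.
\end{equation}}

{\bf Proof.} We first show that $0<F<1$. Suppose that $x_0=\inf\{x:F(x)>0\}$ is finite. Then $TF=F$ forces $\Phi(Z)\ge0$ almost surely. Hence $\Phi(X_1+Z_1,\dots,X_n+Z_n)\le x$ requires an index $i$ with $Z_i\ge0$ and $X_i+Z_i\le x$. It follows that $F(x)\le F(x)\int_0^{x-x_0}\rho$, which is false for $x$ slightly above $x_0$. Reflection gives $F<1$.

(i) We have $Au(x)=\int\ell(x,z)u(x-z)\,dz$, where
\[
\ell(x,z)=\sum_i\rho_i(z)\,E\big[\partial_ih(F(x-Z))\mid Z_i=z\big].
\]
By (\ref{h}), $0\le\ell(x,z)\le\rho(z)$, and $\ell(x,z)>0$ whenever $\rho(z)>0$. Also $\ell$ is continuous in $x$ and tends to zero as $x\to\pm\infty$. Thus $x\mapsto\ell(x,x-\cdot)$ is a continuous map into $L^1$ that vanishes at infinity. The Arzel\`a--Ascoli theorem gives (i).

(ii) If all $Z_i$ were nonnegative, then $F\le g(F)$, which fails where $F$ is small. By this and reflection, $\rho$ has mass on both half-lines. The lower semicontinuous function $\rho*\rho$ is therefore positive on two intervals of some radius $\delta$, centered at $-a<0$ and $b>0$. Its $m$th convolution power is positive on the intervals of radius $m\delta$ centered at $jb-(m-j)a$, $0\le j\le m$. For large $m$ these cover $[-ma,mb]$.

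(iii) The c.d.f.\ $F=TF$ has a density $f$, and Fubini's theorem gives $f=Af\le\rho*f$ almost everywhere. Split $\rho$ into a bounded part and a nonnegative part $\tilde\rho$ of integral at most $1/2$. Then $f\le C+\tilde\rho*f$, and iteration gives $f\le2C$ almost everywhere. By (i) we may take $f\in C_0$. The kernel of $A^m$ at $(x,y)$ is positive when $\rho^{*m}(x-y)>0$, so (ii) gives $f>0$.

(iv) We use the Krein--Rutman theorem: if a compact positive operator on $C_0$ has positive spectral radius, then its adjoint has a positive eigenmeasure $\pi$ with that eigenvalue. Pairing with $f$ shows that the radius of $A$ is 1. The relation $\pi A^m=\pi$ and (ii) show that $\pi$ is equivalent to Lebesgue measure. Normalize it by $\pi(f)=1$.

Suppose $Au=\zeta u$ with $|\zeta|=1$ and $u\ne0$. Then $|u|\le A^m|u|$, and both sides have the same $\pi$-integral, so they are equal. By (ii) and the case of equality in the triangle inequality, $u$ is a multiple of a nonnegative function. Hence $\zeta=1$. The same argument applied to $u-\pi(u)f$ shows that this function is zero. Finally, $Au-u=f$ is impossible, since $\pi(f)=1$. So 1 is an algebraically simple eigenvalue and the only spectral point on the unit circle. This gives (\ref{gap}) on $C_0$, and by (i) for all bounded $u$. \hfill$\Box$

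\vspace{0.3cm}
We also need the second-order terms of $T$. Fix $i<l$, and give the other inputs of $B$ independent Bernoulli$(p_j)$ values. As a function of the inputs $i$ and $l$, $B$ is then a constant, one of the two inputs, their minimum, or their maximum. Let $w^\cap_{il}(p)$ and $w^\cup_{il}(p)$ be the probabilities of the last two cases. For $\star\in\{\cap,\cup\}$ put
\[
Q_\star(u,v)(x)=\sum_{i<l}E\big[w^\star_{il}(F(x-Z))\,u(x-Z_i)\,v(x-Z_l)\big].
\]
Since $\partial_i\partial_lh=w^\cap_{il}-w^\cup_{il}$,
\begin{equation}\label{taylor}
T(F+u)=F+Au+Q_\cap(u,u)-Q_\cup(u,u)+O(\|u\|^3).
\end{equation}
Take $u=F(\cdot+s)-F=sf+o(s)$, for which the left side is $F+u$. Apply $\pi$, divide by $s^2$ and let $s\to0$. The two quadratic terms must balance, and we define
\begin{equation}\label{gamma}
\gamma=2\pi\big(Q_\cap(f,f)\big)=2\pi\big(Q_\cup(f,f)\big).
\end{equation}
A minimal configuration with $B=1$ contains at least two ones. Hence some $w^\cap_{il}$ is positive on $(0,1)^n$, and $\gamma>0$. Reflection exchanges $Q_\cap$ and $Q_\cup$, so it preserves $\gamma$.

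\section{Proof of Theorem 1}

\head{Lemma 3}{\it There are $q_0,C_1>0$ such that, for $0\le q\le q_0$ and any c.d.f.\ $G\le F+q$,
\[
T^tG\le F(\cdot+C_1q)+2^{-t}q,\qquad t\ge0.
\]
Likewise, $G\ge F-q$ implies $T^tG\ge F(\cdot-C_1q)-2^{-t}q$.}

{\bf Proof.} By (\ref{h}), the function $T(\min(F+q,1))-F$ is at most $nq$ everywhere. It is at most $q/2$ outside some interval $[-R,R]$, uniformly in small $q$. Put $C_1=2n/\min_{[-R,R+1]}f$. For small $q$ we obtain $TG\le F(\cdot+C_1q/2)+q/2$. Iterate, using translation invariance. The lower bound is proved in the same way. \hfill$\Box$

\vspace{0.3cm}
Any c.d.f.\ $G$ satisfies $F(\cdot-s)-q_0\le G\le F(\cdot+s)+q_0$ for large $s$. By Lemma 3 and equicontinuity, the sequence $T^tG$ is relatively compact in $\|\cdot\|$. Its set $\Omega$ of limit points is compact, satisfies $T\Omega=\Omega$, and lies between two translates of $F$. Translate $G$ so that
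\begin{equation}\label{least}
\min\{s:\ H\le F(\cdot+s)\mbox{ for all }H\in\Omega\}=0.
\end{equation}

Suppose that $F\notin\Omega$. By compactness there is a bounded interval on which no member of $\Omega$ coincides with $F$. For $H\in\Omega$, (\ref{h}) shows that $F-TH$ is positive wherever $\rho*(F-H)$ is. For every $m$, each $H\in\Omega$ equals $T^mH'$ with $H'\in\Omega$. Lemma 2(ii) therefore gives $H<F$ everywhere.

Choose $R$ with $f(x)\le1/(2C_1)$ for $|x|\ge R-1$. On $[-R,R]$ the difference $F-H$ has a positive lower bound, uniform in $H\in\Omega$. Hence, for small $s>0$,
\[
H\le F(\cdot-s)+s/(2C_1)\quad\mbox{for all }H\in\Omega.
\]
Lemma 3 and $T\Omega=\Omega$ now give $H\le F(\cdot-s/2)$ on $\Omega$, contrary to (\ref{least}). So $F\in\Omega$, and Lemma 3 yields $\|T^tG-F\|\to0$.

For the rate, choose $m$ with $C\lambda_0^m\le1/4$ in (\ref{gap}). We have $T^m(F+u)=F+A^mu+O(\|u\|^2)$ and $F(\cdot+\pi(u))=F+\pi(u)f+o(\|u\|)$. Thus, for small $\|u\|$,
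\[
\|T^m(F+u)-F(\cdot+\pi(u))\|\le\|u\|/2.
\]
On iteration, the errors and the successive translations both decrease geometrically. This proves (ii) with $\lambda=2^{-1/m}$. Finally, if $TG=G(\cdot-c')$, then $G(\cdot-tc')$ converges to a translate of $F$. So $c'=0$ and $G$ is that translate. With Lemmas 1 and 2, this proves (i).

\section{Copies Driven by the Same Shifts}

Since $TF=F$, Kolmogorov's extension theorem gives variables $(X_v)$ on the whole tree that satisfy (\ref{tree}). Those of generation $t$ are i.i.d.\ with c.d.f.\ $F$ and independent of the shifts at earlier generations. Let $V$ be the value at the root. We show in Section 5 that it is a function of the shifts.

Put $V^0_t=V$. Let $V^1_t,\dots,V^r_t$ be computed with the same shifts from independent sets of i.i.d.\ initial values, which are independent of $(X_v,Z^v)$. Let $J=\{0,\dots,r\}$, and call $U\subset J$ {\it mixed} if $U\ne\emptyset,J$. Sums over subsets run over mixed sets unless stated otherwise. For real $s_1,\dots,s_r$ and $s_0=0$, define
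\[
q_{U,t}(x)=P\big(\{j:V^j_t\le x+s_j\}=U\big),\qquad\varepsilon_t=\sum_U\|q_{U,t}\|.
\]
Write $\bar S=J$ if $0\in S$, and $\bar S=\emptyset$ otherwise.

\head{Lemma 4}{\it For mixed $U$, uniformly in $t$, $x$ and the $s_j$,
\begin{equation}\label{expand}
q_{U,t+1}=Aq_{U,t}+\sum_{S,S'}\ \sum_{\star\in\{\cap,\cup\}}c_\star(S,S',U)\,Q_\star(q_{S,t},q_{S',t})+O(\varepsilon_t^3),
\end{equation}
where $c_\star(S,S',U)=\one\{S\star S'=U\}-\one\{S\star\bar S'=U\}-\one\{\bar S\star S'=U\}$. If $r=1$ and $U=\{0\}$, the remainder is $O(\|q_{U,t}\|\varepsilon_t^2)$.}

{\bf Proof.} Condition on the shift $Z$ at the root. Let $U_i$ be the set of copies $j$ whose value at child $i$ is at most $x-Z_i+s_j$. These sets are independent, and $U_i$ has the law
\[
\big[p_i\delta_J+(1-p_i)\delta_\emptyset\big]+\sum_Sq_{S,t}(x-Z_i)(\delta_S-\delta_{\bar S}),\qquad p_i=F(x-Z_i).
\]
The set at the root is obtained by applying $B$ separately for each $j$. Expand the product of these $n$ laws according to the number of factors $\delta_S-\delta_{\bar S}$.

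With no such factor, the set at the root is not mixed. With one factor, at child $i$, it equals $U$ only if $S=U$ and $i$ is pivotal. This gives $Aq_{U,t}$. With two factors, the contribution vanishes unless $B$ depends on both inputs. It then acts as intersection or union, which gives the quadratic terms. All other terms are $O(\varepsilon_t^3)$. For $r=1$, the inputs $\emptyset,\{1\},J$ cannot produce $\{0\}$, because $B$ is increasing. So every nonzero term for $U=\{0\}$ contains a factor $q_{\{0\},t}$. \hfill$\Box$

\vspace{0.3cm}
The next lemma converts estimates of the $q_{U,t}$ into limit laws. For $\sigma\in\R^r$ and real $u$, the vector $\sigma+u$ has coordinates $\sigma_j+u$. Vectors are ordered coordinatewise.

\head{Lemma 5}{\it Suppose that $V^j_t\to V$ in probability for each $j$, and that for every $\sigma\in\R^r$
\begin{equation}\label{M}
\gamma t\,P\Big(V\le x,\ V^j_t>x+\frac{\sigma_j}{\gamma t}\mbox{ for some }j\ge1\Big)\to M(\sigma)f(x)
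\end{equation}
uniformly in $x$. Let $(V,\Delta)$ be a subsequential limit in law of $(V,(\gamma t(V^j_t-V))_{j\ge1})$ in $\R\times[-\infty,\infty]^r$. Then, for bounded continuous $\chi$ and $u>0$,
\begin{equation}\label{id}
\int_0^uE\big[\chi(V);\ \Delta\not\le\sigma+v\big]\,dv=\big(M(\sigma)-M(\sigma+u)\big)E\chi(V).
\end{equation}
If $\Delta$ is finite, it is independent of $V$ and its law is determined by $M$.}

{\bf Proof.} It suffices to treat $\chi$ with compact support. Let $m_t=\max_{j\ge1}(\gamma t(V^j_t-V)-\sigma_j)$. Subtract the left sides of (\ref{M}) for $\sigma$ and $\sigma+u$, and integrate against $\chi(x)\,dx$. The result is
\[
E\int_0^u\chi\Big(V+\frac{m_t-v}{\gamma t}\Big)\one\{m_t>v\}\,dv=E\big[\chi(V)\min(u,(m_t)_+)\big]+o(1),
\]
since $m_t/t\to0$ in probability. Passing to the limit gives (\ref{id}). Dividing by $u$ and letting $u\downarrow0$ proves the last statement. \hfill$\Box$

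\section{One Copy: $r=1$}

\paragraph{Proof of Theorem 2.} Translate $G$ so that $\mu(G)=0$. Then $e_t=\|T^tG-F\|=O(\lambda^t)$. For $s=s_1$ write
\[
d_t(x)=P(V\le x,\ V_t>x+s),\qquad\tilde d_t(x)=P(V>x,\ V_t\le x+s).
\]
These are $q_{\{0\},t}$ and $q_{\{1\},t}$, and
\begin{equation}\label{tilde}
\tilde d_t-d_t=T^tG(\cdot+s)-F=sf+o(s)+O(e_t).
\end{equation}
Lemma 4 becomes
\begin{equation}\label{two}
\begin{split}
d_{t+1}={}&Ad_t+Q_\cup(d_t,d_t)-Q_\cap(d_t,d_t)\\
&-Q_\cup(d_t,\tilde d_t)-Q_\cup(\tilde d_t,d_t)+O(\|d_t\|\varepsilon_t^2).
\end{split}
\end{equation}
We reduce this to a scalar recursion, as is done for the survival probability of a critical multitype branching process (Athreya and Ney \cite{AN}, Chapter V).

\vspace{0.3cm}
{\it Step 1. For $s=0$, $\|d_t\|\to0$.} Fix $x$ and condition on the shift at the root. Let $\omega$ and $\omega'$ be the inputs of $B$ that decide the events $V\le x$ and $V_{t+1}\le x$. Change $\omega$ into $\omega'$ by switching the coordinates at independent uniform times in $(0,1)$. Let $N$ count the downward jumps of $B$. Coordinate $i$ causes such a jump when $(\omega_i,\omega'_i)=(1,0)$ and it is pivotal at its switching time. At any fixed time the other inputs are independent, with means within $e_t$ of $F(x-Z_l)$. After averaging over $Z$, this gives $EN\le Ad_t(x)+Ce_t$.

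Let $D$ be the event that $B$ jumps in both directions. Then
\[
\one\{B(\omega)=1,\ B(\omega')=0\}\le N-\one_D.
\]
For a pair $i<l$, the event $D$ occurs if the other coordinates of $\omega$ make $B$ the minimum of inputs $i$ and $l$, input $l$ switches first of all and goes from 0 to 1, and input $i$ switches second and goes from 1 to 0. Averaging over pairs, we find $c_0>0$ such that
\[
y_t:=Ad_t+Ce_t-d_{t+1}\ge c_0\,Q_\cap(d_t,\tilde d_t)\ge0.
\]
Applying $\pi$ shows that $\sum_t\pi(y_t)<\infty$ and that $\pi(d_t)$ has a limit $a$. Since $A$ is a contraction of $L^1(\pi)$, we have $\pi(|d_{t+m}-A^md_t|)\to0$ for each $m$. By (\ref{gap}), $d_t\to af$ in $L^1(\pi)$, hence in Lebesgue measure on bounded sets. The same holds for $\tilde d_t$ by (\ref{tilde}). Bounded convergence and (B) now give
\[
0=\lim_t\pi\big(Q_\cap(d_t,\tilde d_t)\big)=a^2\gamma/2.
\]
So $a=0$. Then $Ad_t\to0$ pointwise, and uniformly by Lemma 2(i). As $d_{t+1}\le Ad_t+Ce_t$, the claim follows.

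Since $d_t$ decreases in $s$, (\ref{tilde}) also shows that $\varepsilon_t\to0$ as $t\to\infty$ and $s\downarrow0$ jointly.

\vspace{0.3cm}
{\it Step 2. For $s=0$, $\|d_t\|^{1/t}\to1$.} For $\eta>0$ define the positive operator
\[
A_\eta u(x)=\one\{|x|\le1/\eta\}\sum_iE\big[(\partial_ih(F(x-Z))-\eta)_+\,u(x-Z_i)\big].
\]
As $\eta\to0$, $A_\eta\to A$ in operator norm. The point 1 is isolated in the spectrum of $A$, so $A_\eta$ has spectral points tending to 1.

Consider the disjoint events that $(\omega_i,\omega'_i)=(1,0)$, all other coordinates of $\omega$ and $\omega'$ agree, and $i$ is pivotal. They show that $d_{t+1}\ge A_\eta d_t$ when $n\varepsilon_t\le\eta$, hence for all $t\ge t_1$, say. Take $t_1$ so large that also $T^{t_1}G(1/\eta)<1$. Given the shifts and initial values that determine $V_{t_1}$, the variable $V$ is still unbounded below, because $F>0$. Hence, for $|x|\le1/\eta$,
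\[
d_{t_1}(x)\ge P(V\le-1/\eta,\ V_{t_1}>1/\eta)>0.
\]
Thus $d_{t_1}\ge c_1A_\eta1$ with $c_1>0$, and $\|d_{t_1+j}\|\ge c_1\|A_\eta^{j+1}1\|=c_1\|A_\eta^{j+1}\|$. So $\liminf\|d_t\|^{1/t}$ is at least the spectral radius of $A_\eta$. Let $\eta\to0$.

\vspace{0.3cm}
{\it Step 3. The shape of $d_t$.} Write $d_t=a_tf+w_t$ with $a_t=\pi(d_t)$. Fix $\lambda_1\in(\lambda_0,1)$. On the kernel of $\pi$, the norm $\|w\|_*=\sum_{j\ge0}\lambda_1^{-j}\|A^jw\|$ is equivalent to $\|w\|$, and $\|Aw\|_*\le\lambda_1\|w\|_*$. By (\ref{two}),
\begin{align*}
|a_{t+1}-a_t|&\le C\varepsilon_t(a_t+\|w_t\|_*),\\
\|w_{t+1}\|_*&\le\lambda_1\|w_t\|_*+C\varepsilon_t(a_t+\|w_t\|_*).
\end{align*}
Fix a small $\kappa>0$. When $\varepsilon_t$ is below a threshold depending on $\kappa$, these bounds have two consequences. First, the inequality
\begin{equation}\label{cone}
\|w_t\|_*<\kappa a_t
\end{equation}
passes from $t$ to $t+1$. Second, if (\ref{cone}) fails, then $\|w_{t+1}\|_*\le\frac12(1+\lambda_1)\|w_t\|_*$.

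For $s=0$, failure at all large times would make $\|d_t\|$ decay geometrically, contrary to Step 2. So (\ref{cone}) holds at arbitrarily large times $t_0$. At a fixed $t_0\ge1$, the function $d_{t_0}$ depends continuously on $s$ in norm. Consequently there are $t_0$ and $s_*>0$ such that (\ref{cone}) holds for all $t\ge t_0$ and $0\le s\le s_*$, with $a_{t_0}$ bounded away from zero. We may also require that $\sum_{t\ge t_0}e_t\le\kappa$ and that, in this range, $\varepsilon_t\le\kappa$, $s\le\kappa$, and the term $o(s)$ in (\ref{tilde}) has norm at most $\kappa s$.

\vspace{0.3cm}
{\it Step 4. The scalar recursion.} In the range just described,
\[
d_t=a_t\big(f+O(\kappa)\big),\qquad\tilde d_t=(a_t+s)\big(f+O(\kappa)\big)+O(e_t).
\]
Here and below the implied constants do not depend on $\kappa$, $s$ or $t$. Apply $\pi$ to (\ref{two}) and use (\ref{gamma}). This gives
\[
a_{t+1}=a_t(1-\theta_t),\qquad\theta_t=(\gamma+O(\kappa))(a_t+s)+O(e_t).
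\]
Since $\theta_t=O(\kappa)$,
\[
\frac{1+s/a_{t+1}}{1+s/a_t}=1+\frac{s}{a_t+s}\cdot\frac{\theta_t}{1-\theta_t}=1+(\gamma+O(\kappa))s+O(e_t).
\]
Taking logarithms and summing, we obtain
\begin{equation}\label{log}
\log\Big(1+\frac s{a_t}\Big)=\log\Big(1+\frac s{a_{t_0}}\Big)+(\gamma+O(\kappa))\,s\,(t-t_0)+O(\kappa).
\end{equation}

For fixed small $s>0$, this shows that $a_t$, and hence $\|d_t\|$, decays geometrically. The Borel--Cantelli lemma, applied for rational $x$ and $s$, gives $\limsup V_t\le V$ almost surely. By reflection, $V_t\to V$. Taking constant initial values shows that $V$ is a function of the shifts.

Next let $s$ vary with $t$ so that $\gamma ts\to\sigma>0$. As $\kappa$ is arbitrary, (\ref{log}) gives $s/a_t\to e^\sigma-1$. With (\ref{cone}) we conclude that, uniformly in $x$,
\begin{equation}\label{local}
\gamma t\,P(V\le x,\ V_t>x+s)\to\psi(\sigma)f(x),\qquad\psi(\sigma)=\frac{\sigma}{e^\sigma-1}.
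\end{equation}
For $\sigma<0$, reflection gives $\gamma t\,\tilde d_t\to\psi(-\sigma)f$. Then (\ref{local}) follows from (\ref{tilde}) and $\psi(-\sigma)=\psi(\sigma)+\sigma$. For $\sigma=0$, with $\psi(0)=1$, it follows by monotonicity in $s$. Finally,
\begin{equation}\label{psi}
E(L_1-L_0-\sigma)_+=\int F_L(y)(1-F_L(y+\sigma))\,dy=\int_0^\infty\frac{du}{(1+u)(1+e^\sigma u)}=\psi(\sigma).
\end{equation}
Apply Lemma 5 with $M=\psi$. Every subsequential limit satisfies $P(\Delta>\sigma)=P(L_1-L_0>\sigma)$ for all $\sigma$. So $\Delta$ is finite, has the stated law, and is independent of $V$. \hfill$\Box$

\section{Several Copies: $r\ge2$}

Fix real numbers $\sigma_j$, $j\in J$. We will see that the rescaled $q_{U,t}$ are governed by the system
\begin{equation}\label{ode}
\alpha_U'(\tau)=\frac12\sum_{S,S'}c(S,S',U)\,\alpha_S(\tau)\alpha_{S'}(\tau),\qquad\tau>0,
\end{equation}
indexed by the mixed sets $U$, where
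\[
c(S,S',U)=\one\{S\cap S'=U\}+\one\{S\cup S'=U\}-\one\{S=U\}-\one\{S'=U\}.
\]
In place of an initial condition we have, for all $i\ne j$,
\begin{equation}\label{pairs}
\sum_{U\ni i,\ U\not\ni j}\alpha_U(\tau)=\frac1\tau\,\psi\big(\tau(\sigma_j-\sigma_i)\big).
\end{equation}

\head{Lemma 6}{\it The system (\ref{ode})--(\ref{pairs}) has at most one nonnegative solution.}

{\bf Proof.} We use induction on $|J|$. For $|J|=2$ the solution is prescribed by (\ref{pairs}). Let $|J|\ge3$. The coefficient $c(S,S',U)$ vanishes if $S$ or $S'$ is empty or the whole index set. Therefore the marginals $\alpha_U+\alpha_{U\cup\{j\}}$, for $U$ mixed in $J\setminus\{j\}$, solve the system for $J\setminus\{j\}$. By induction, two solutions $\alpha$ and $\tilde\alpha$ have the same marginals. Any two mixed sets are connected, through mixed sets, by adding and removing single elements. Hence
\[
\alpha_U-\tilde\alpha_U=(-1)^{|U|}\delta(\tau)
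\]
for one function $\delta$. With $\beta=(\alpha+\tilde\alpha)/2$, subtraction of the equations gives
\[
(-1)^{|U|}\delta'=\delta\sum_{S'}\beta_{S'}\sum_S(-1)^{|S|}c(S,S',U).
\]
The inner sum may be extended to all $S\subset J$. Since $S'$ and its complement are nonempty, every indicator in $c$ except $\one\{S=U\}$ then has alternating sum zero. Thus
\[
\delta'=-\delta\sum_{S'}\beta_{S'}.
\]
By (\ref{pairs}) and the inequality $\psi(y)+\psi(-y)\ge2$, the last sum is at least $2/\tau$. So $\tau^2|\delta(\tau)|$ is nonincreasing. But (\ref{pairs}) also gives $\delta(\tau)=O(1/\tau)$ as $\tau\downarrow0$. Hence $\delta=0$. \hfill$\Box$

\paragraph{Proof of Theorem 3: the universal limit.} Take $\sigma_0=0$ and $s_j=\sigma_j/(\gamma N)$, with $N\to\infty$. The variables $V^0_t,\dots,V^r_t$ are exchangeable, so (\ref{local}) applies to each pair. Its case $s=0$ and the boundedness of $f$ give $\varepsilon_t\le C(1/t+1/N)$.

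Fix $\eta>0$. For $t\ge\eta N$, Lemma 4 gives $q_{U,t+1}=Aq_{U,t}+O(N^{-2})$. By (\ref{gap}),
\begin{equation}\label{shape}
q_{U,t}=\pi(q_{U,t})f+O(N^{-2}),\qquad t\ge2\eta N.
\end{equation}
Define $\alpha^N_U(t/N)=\gamma N\pi(q_{U,t})$ and interpolate linearly. Insert (\ref{shape}) into the quadratic terms of (\ref{expand}) and apply $\pi$. By (\ref{gamma}) and the identity $c_\cap+c_\cup=c$,
\[
N\Big(\alpha^N_U\big(\tfrac{t+1}N\big)-\alpha^N_U\big(\tfrac tN\big)\Big)=\frac12\sum_{S,S'}c(S,S',U)\,\alpha^N_S\big(\tfrac tN\big)\alpha^N_{S'}\big(\tfrac tN\big)+O(1/N).
\]
The functions $\alpha^N$ are thus uniformly bounded and Lipschitz on compact subsets of $(0,\infty)$. Each limit point is a nonnegative solution of (\ref{ode}), and it satisfies (\ref{pairs}) by (\ref{local}). By Lemma 6 the whole sequence converges to a solution $\alpha$ that depends only on $\sigma$.

Taking $t=N$ in (\ref{shape}), we obtain (\ref{M}) with $M(\sigma)=\sum_{U\ni0}\alpha_U(1)$. Theorem 2 gives tightness, and Lemma 5 gives the convergence, the independence and the universality. Moreover $M(\sigma+u)\le\sum_{j\ge1}\psi(\sigma_j+u)\to0$ as $u\to\infty$. So (\ref{id}) yields
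\begin{equation}\label{max}
E\Big(\max_{j\ge1}(\Delta_j-\sigma_j)\Big)_+=\sum_{U\ni0}\alpha_U(1).
\end{equation}

\paragraph{The case $r=2$.} Suppose first that $\sigma_0,\sigma_1,\sigma_2$ are distinct. Put $m_j=-\sigma_j$, and let $p_j$ be the c.d.f.\ of $m_j+L_j/\tau$. We claim that the solution is
\[
\alpha_U(\tau)=\int\prod_{j\in U}p_j(x)\prod_{j\notin U}(1-p_j(x))\,dx.
\]
By (\ref{psi}) these functions satisfy (\ref{pairs}). Their marginals solve the system for two indices, because $a=\sigma/(e^{\tau\sigma}-1)$ satisfies $a'=-a(a+\sigma)$. As in Lemma 6, the difference of the two sides of (\ref{ode}) therefore has the form $(-1)^{|U|}\delta(\tau)$. It is enough to verify the sum of the equations over $U\ni0$.

Let $W_S=E\max_{j\in S}(m_j+L_j/\tau)$ and $W=W_J$. For $\{i,j,l\}=J$,
\[
a_i:=\alpha_{\{i\}}=W_{\{i,j\}}+W_{\{i,l\}}-W-m_i,\qquad b_i:=\alpha_{\{j,l\}}=W-W_{\{j,l\}}.
\]
Also $\sum_{U\ni0}\alpha_U=W-m_0$ and $\sum_{U\ni0}c(S,S',U)=-\one\{S\cup S'=J\}$. So the equation to be verified is
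\begin{equation}\label{three}
-W'=\sum_ia_ib_i+\sum_{i<j}b_ib_j.
\end{equation}
Put $z_j=e^{\tau m_j}$ and $\theta_{jl}=z_j/(z_j-z_l)$. Partial fractions in $e^{\tau x}$ give $\prod_{j\in S}p_j=\sum_{j\in S}p_j\prod_{l\in S\setminus\{j\}}\theta_{jl}$, with coefficients that sum to one. Hence
\[
W_S=\sum_{j\in S}m_j\prod_{l\in S\setminus\{j\}}\theta_{jl},\qquad\theta_{jl}'=(m_j-m_l)\,\theta_{jl}(1-\theta_{jl}).
\]
Substitute these expressions into (\ref{three}), and then regard $z$ as fixed and $m\in\R^3$ as free. Both sides are quadratic forms in $m$. Both are unchanged when a constant is added to all $m_j$, because the coefficients above sum to one for every $z$. Such a form is determined by its values at the three unit vectors, so by symmetry it suffices to take $m=(1,0,0)$. With $u=\theta_{01}$ and $v=\theta_{02}$ we then have
\begin{align*}
(a_0,a_1,a_2)&=\big(-(1-u)(1-v),\ u(1-v),\ v(1-u)\big),\\
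(b_0,b_1,b_2)&=\big(uv,\ -v(1-u),\ -u(1-v)\big),
\end{align*}
and both sides of (\ref{three}) equal $uv(u+v-2)$. This proves the claim.

It follows that $M(\sigma)=E(\max_{j=1,2}(L_j-L_0-\sigma_j))_+$. By (\ref{max}) and continuity this holds for all $\sigma$. Then (\ref{id}) identifies the law of $(\Delta_1,\Delta_2)$ as that of $(L_1-L_0,L_2-L_0)$.

\paragraph{The case $r=3$.} Take $\sigma=0$. The system is invariant under permutations of $J$, under complementation of sets, and under $\alpha(\tau)\mapsto\theta\alpha(\theta\tau)$ for $\theta>0$. By uniqueness, $\alpha_U=a/\tau$ for $|U|=1,3$ and $\alpha_U=b/\tau$ for $|U|=2$, with constants $a,b\ge0$. Condition (\ref{pairs}) gives $2a+2b=1$. Equation (\ref{ode}) for $U=\{0\}$ reads
\[
-a=\tfrac12\big(7a^2+12ab+6b^2\big)+\tfrac12a^2-a(8a+6b)=3b^2-4a^2.
\]
Hence $a=\sqrt7/2-1$, and (\ref{max}) gives
\[
E\max(0,\Delta_1,\Delta_2,\Delta_3)=4a+3b=\frac{1+\sqrt7}2.
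\]
By (\ref{ident}) with $k=n=4$, the maximum of four independent standard logistic variables has mean $1+\frac12+\frac13=\frac{11}6$. \hfill$\Box$

\section{Proof of Corollary 1}

The logistic law satisfies (\ref{ident}); see \cite{AYO}, Lemma 1(ii). The shift has a density, so Theorem 1 gives the characterization, with $F=F_L$ and $c=0$.

In this section $Z$ denotes the common scalar shift. We have $f=F(1-F)$ and
\[
Au(x)=E\big[(g'(F)u)(x-Z)\big],\qquad g'(p)=k\binom nkp^{k-1}(1-p)^{n-k}.
\]
The function $B$ is the minimum of two given inputs when exactly $k-2$ of the others equal 1, and their maximum when exactly $k-1$ do. So at the point $(p,\dots,p)$,
\[
2\sum_{i<l}w^\cap_{il}=\frac{(k-1)g'(p)}{p},\qquad2\sum_{i<l}w^\cup_{il}=\frac{(n-k)g'(p)}{1-p}.
\]
Using $\pi A=\pi$ in (\ref{gamma}), we obtain
\[
\gamma=(k-1)\,\pi\big(f(1-F)\big)=(n-k)\,\pi(fF).
\]
Since $\pi(f)=1$, it follows that $\gamma/(k-1)+\gamma/(n-k)=1$, as required.

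For the rate, let $u_j=F^{j+1}(1-F)$, $j\ge0$. These functions span a dense subspace of $C_0$. The Fourier transform of $F^a(1-F)^b$ is $\Gamma(a+i\xi)\Gamma(b-i\xi)/\Gamma(a+b)$. Together with $Au_0=u_0$, this gives
\[
\widehat{u_j}=\frac{(1+i\xi)_j}{(j+1)!}\,\widehat{u_0},\qquad\widehat{Au_j}=\frac{n!\,(k+i\xi)_j}{(n+j)!}\,\widehat{u_0},
\]
where $(y)_j=y(y+1)\cdots(y+j-1)$. So $A$ is triangular on the $u_j$, with distinct diagonal entries $n!(j+1)!/(n+j)!$. By compactness and density, these are all the nonzero spectral points, and their spectral projections have rank one. Thus (\ref{gap}) holds with $\lambda_0=2/(n+1)$.

Take $\mu(G)=0$ and $v_t=T^tG-F$. Then $v_{t+1}=Av_t+O(\|v_t\|^2)$. Suppose $\|v_t\|=O(\beta^t)$, where $\beta<1$ and $\beta^2\ne\lambda_0$. Summing the increments of $\pi(v_t)$ from $t$ to infinity gives $\pi(v_t)=O(\beta^{2t})$. Then (\ref{gap}) gives $\|v_t\|=O(\max(\lambda_0,\beta^2)^t)$. Starting from Theorem 1(ii), finitely many repetitions yield $\|v_t\|=O(\lambda_0^t)$. \hfill$\Box$

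\section{Concluding Remarks}

The logistic law appears here in two ways. As a solution of (\ref{ident}) it depends on the exponential shifts. In the fluctuations it needs only (A) and (B). There, translation invariance forces the balance (\ref{gamma}) between minima and maxima, and the disagreement of two copies then follows the Riccati equation $a'=-a(a+\sigma)$.

Theorem 2 also gives multivariate characterizations. Let $X$ and the $Z_i$ take values in $\R^d$, let each scalar coordinate of each $Z_i$ have a density, and let $\Phi$ act coordinatewise. Running the tree from any solution of (\ref{rde}) shows that each coordinate is, up to a constant, a fixed function of its own shifts. So the joint law is unique up to translation.

We have not treated the extreme ranks $k=1,n$, for which (\ref{h}) fails, or shifts without a density. We also have no closed form for the law of $(\Delta_1,\dots,\Delta_r)$ when $r\ge3$, although (\ref{ode}), (\ref{pairs}) and (\ref{max}) determine it. A probabilistic explanation of its logistic form for $r=2$ would be of interest.

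\begin{thebibliography}{99}\small

\bibitem{AYO} Ahsanullah, M., Yanev, G.P. and Onica, C. (2012). Characterizations of logistic distribution through order statistics with independent exponential shifts. {\it Economic Quality Control} 27, 85--96.

\bibitem{AB} Aldous, D.J. and Bandyopadhyay, A. (2005). A survey of max-type recursive distributional equations. {\it Ann. Appl. Probab.} 15, 1047--1110.

\bibitem{ADN} Ali Khan, T., Devroye, L. and Neininger, R. (2005). A limit law for the root value of minimax trees. {\it Electron. Comm. Probab.} 10, 273--281.

\bibitem{ARS} Angel, O., Ray, G. and Spinka, Y. (2026). A noisy min-max game on trees. arXiv:2605.11539.

\bibitem{AN} Athreya, K.B. and Ney, P.E. (1972). {\it Branching Processes}. Springer.

\bibitem{Ba} Bandyopadhyay, A. (2004). Bivariate uniqueness and endogeny for the logistic recursive distributional equation. arXiv:math/0401389.

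\bibitem{Ch} Chen, X. (1997). Existence, uniqueness, and asymptotic stability of traveling waves in nonlocal evolution equations. {\it Adv. Differential Equations} 2, 125--160.

\bibitem{CF} Coutinho, R. and Fernandez, B. (2004). Fronts in extended systems of bistable maps coupled via convolutions. {\it Nonlinearity} 17, 23--47.

\bibitem{DK} Devroye, L. and Kamoun, O. (1996). Random minimax game trees. In {\it Random Discrete Structures}, Springer, 55--80.

\bibitem{FM} Fife, P.C. and McLeod, J.B. (1977). The approach of solutions of nonlinear diffusion equations to travelling front solutions. {\it Arch. Rational Mech. Anal.} 65, 335--361.

\bibitem{GM} George, E.O. and Mudholkar, G.S. (1981). A characterization of the logistic distribution by a sample median. {\it Ann. Inst. Statist. Math.} 33, 125--129.

\bibitem{HL} Hu, C.-Y. and Lin, G.D. (2018). Characterizations of the logistic and related distributions. arXiv:1803.06620.

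\bibitem{LH} Lin, G.D. and Hu, C.-Y. (2008). On characterizations of the logistic distribution. {\it J. Statist. Plann. Inference} 138, 1147--1156.

\bibitem{Lui} Lui, R. (1983). Existence and stability of travelling wave solutions of a nonlinear integral operator. {\it J. Math. Biol.} 16, 199--220.

\bibitem{MS} Martin, J.B. and Stasi\'nski, R. (2018). Minimax functions on Galton--Watson trees. arXiv:1806.07838.

\bibitem{MoS} Moore, E.F. and Shannon, C.E. (1956). Reliable circuits using less reliable relays. {\it J. Franklin Inst.} 262, 191--208, 281--297.

\bibitem{Si} Sire, C. (2008). Contest based on a directed polymer in a random medium. arXiv:0807.3779.

\end{thebibliography}

\end{document}
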